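# The Fraction of Bad Codes in Random-Coding Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how rare bad codes are among codes with $M$ independent codewords of length $n$, under maximum-likelihood decoding with ties broken. We consider discrete memoryless channels with distinct rows, and i.i.d. or constant-composition codewords with a full-support input distribution. At positive rates below the mutual information, the error probability exceeds a fixed $\delta\in(0,1)$ with probability $\exp\{-nM(\delta J+o(1))\}$, where $J$ is an information-bottleneck function. We also find the exact leading constant for vanishing deviations that are much larger than $1/M$ and at least of the order of the ensemble average, excluding at most one rate for the i.i.d. ensemble. In the normal-approximation regime with positive dispersion, the speed drops from $nM$ to $\sqrt n\,M$, and the constant involves the strong data-processing constant of the channel. For i.i.d. ensembles that do not achieve capacity, it drops to $M$. These results follow from two-sided bounds valid for arbitrary channels with finite alphabets.

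## I. Introduction

The classical analysis of random codes bounds the error probability averaged over an ensemble [1]. A code is drawn only once, however, and its own error probability is a random variable. Barg and Forney [2] found the exponent of the typical random code for the binary symmetric channel (BSC), and Merhav [3] found it for constant-composition codes over a discrete memoryless channel (DMC).

Several works bound the probability of drawing a code that is worse than typical. Ahlswede and Dueck [4] gave a doubly exponential bound on the probability of falling short of the random-coding exponent, when the rate exceeds that exponent. Tamir *et al.* [5] bounded the lower tail of the error exponent where it decays exponentially, and showed that the decay becomes faster than exponential below a threshold. Truong, Cocco, Font-Segura and Guillén i Fàbregas [6] studied both the i.i.d. and the constant-composition ensembles. They state an exponential bound on the lower tail of the exponent [6, Th. 2]. They also show that, at rates other than capacity, the error probability itself concentrates around its ensemble average [6, Th. 7].

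We ask how far these two statements of [6] can be strengthened. A full answer requires a construction of the most likely bad codes and a matching bound. When the deviation is much larger than $1/M$, we obtain both, and they agree up to a factor $1+o(1)$ in the logarithm of the probability. To our knowledge, this leading term was not known even for the BSC. Under the assumptions on the DMC given in Sec. III, our results are as follows.

- Theorem 1 gives the leading term at positive rates below the mutual information, for deviations at least of the order of the ensemble average. For exponentially small deviations, at most one rate is excluded for the i.i.d. ensemble. The constant involves the information-bottleneck function [7], [8] and can have a phase transition.
- Theorems 2–3 treat the normal-approximation regime with positive dispersion, which [6, Th. 7] leaves out. The speed is $\sqrt n\,M$ or $M$, depending on the ensemble, and we find the rate function in both cases.

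For arbitrary channels with finite alphabets, Sec. IV contains the following.

- Theorem 4 bounds the probability of a bad code on both sides by the probability of losing a single codeword, when the average error probability vanishes.
- Theorem 5 gives nonasymptotic upper and lower bounds on the moment-generating function of the error probability.

The proofs, in Sec. V, use several known ideas. Localized structures govern upper tails in random geometric graphs [9] and in subgraph counts [10]. Describing a large set by a short list goes back to the container method [11]. Talagrand's inequality [12] was applied to covering lemmas in [13]. We also use the submodularity of the probability of correct decoding [14], the meta-converse [15], the image-size method [16] and hypercontractivity [17].

## II. Preliminaries

Logarithms are natural, $[M]=\{1,\dots,M\}$ and $[s]^+=\max\{s,0\}$. The alphabets $\mathcal X$ and $\mathcal Y$ are finite, and $W_{\mathbf x}$ is the distribution on $\mathcal Y^n$ of the channel output when $\mathbf x\in\mathcal X^n$ is sent.

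A random code $\mathcal C_n$ has $M=M_n$ mutually independent codewords $\mathbf X_1,\dots,\mathbf X_M$ with law $\mu$. We write $\mathbf X$ for a further independent sample. In the i.i.d. ensemble, $\mu=Q^n$. In the constant-composition ensemble, $\mu$ is uniform on the words of a type $Q_n$ with $\max_x|Q_n(x)-Q(x)|\le1/n$. When $Q$ has full support, both satisfy $\mu\le n^{O(1)}Q^n$.

With ties broken in any way, the maximum-likelihood error probability is
$$P_{\rm e}(\mathcal C_n)=1-\frac1M\sum_{\mathbf y}\max_{i}W_{\mathbf X_i}(\mathbf y).\tag{1}$$
We write $\bar P_{\rm e}=\mathbb E[P_{\rm e}(\mathcal C_n)]$ and $E_n(\mathcal C_n)=-\frac1n\log P_{\rm e}(\mathcal C_n)$. For a DMC and $\frac1n\log M\to R$, the random-coding exponent is $E_{\rm rce}(R,Q)=\lim-\frac1n\log\bar P_{\rm e}$. In [6], ties count as errors. This multiplies (1) by a factor between 1 and 2, by Lemma 1(b) below.

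For $g:\mathcal Y^n\to[0,\infty)$ and $\mathcal I\subseteq[M]$, define
$$\|g\|=\sum_{\mathbf y}g(\mathbf y),\qquad \phi(\mathbf x,g)=\sum_{\mathbf y}\min\{W_{\mathbf x}(\mathbf y),g(\mathbf y)\},\qquad g_{\mathcal I}=\max_{i\in\mathcal I}W_{\mathbf X_i},$$
with $g_\emptyset=0$. Appending $\mathbf x$ to the subcode $\mathcal I$ raises the sum of the message error probabilities by $\phi(\mathbf x,g_{\mathcal I})$.

We call a positive sequence $\delta_n$ *admissible with exponent $E$* if
$$\limsup\delta_n<1,\qquad M\delta_n\to\infty,\qquad \bar P_{\rm e}=O(\delta_n),\qquad -\tfrac1n\log\delta_n\to E<\infty .$$
For such a sequence, we put
$$K=M\delta_n,\qquad p_n=\mathbb P\big[P_{\rm e}(\mathcal C_n)\ge\bar P_{\rm e}+\delta_n\big].$$

## III. Discrete Memoryless Channels

In this section, $W$ is a DMC whose rows $W(\cdot|x)$ are distinct, and $Q$ has full support. We write $PW$ for the output distribution induced by $P$. For $r\ge0$, let
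$$J(r)=\min\big\{D(P_{X|U}\|Q|P_U):\ I(X;Y|U)\le r\big\},\tag{2}$$
where $U-X-Y$ is a Markov chain and $Y$ is the output of $W$. For the constant-composition ensemble, we add the constraint $P_X=Q$. In that case, (2) minimizes $I(U;X)$ subject to $I(U;Y)\ge I(Q,W)-r$, which is the information-bottleneck problem. By Carathéodory's theorem, $U$ may be taken finite. The function $J$ is finite and convex.

For the constant-composition ensemble, let
$$L(R)=H(Q)-R .$$
For the i.i.d. ensemble, let $\ell(P)=\sum_{x,y}P(x)W(y|x)\log W(y|x)$ and
$$\Theta(P)=\min\big\{D(\tilde P_{XY}\|Q\times PW):\ \tilde P_Y=PW,\ \mathbb E_{\tilde P}[\log W(Y|X)]\ge\ell(P)\big\},$$
$$L(R)=\min_P\Big\{D(P\|Q)+\mathbf 1\{\Theta(P)>R\}\big(D(P\|Q)+H(P)-R\big)\Big\}.\tag{3}$$
Finally, put $R_\star=\min_P\Theta(P)$.

**Theorem 1.** *Consider either ensemble, with $\frac1n\log M\to R$ and $0<R<I(Q,W)$. Let $\delta_n$ be admissible with exponent $E$. If the ensemble is i.i.d. and $E>0$, assume that $R\ne R_\star$. Then*
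$$\lim_{n\to\infty}\frac{-\log p_n}{nM\delta_n}=\begin{cases}J(R),&E=0,\\ \big[\min\{J(R-E),L(R)\}-E\big]^+,&E>0.\end{cases}\tag{4}$$
*The limit is positive whenever $E<E_{\rm rce}(R,Q)$.*

*Proof:* Sec. V-A. ∎

The choices $\delta_n=\delta-\bar P_{\rm e}$ and $\delta_n=e^{-nE}-\bar P_{\rm e}$ give the following.

**Corollary 1.** *For either ensemble, $0<R<I(Q,W)$ and $0<\delta<1$,*
$$\mathbb P[P_{\rm e}(\mathcal C_n)\ge\delta]=\exp\{-nM(\delta J(R)+o(1))\}.\tag{5}$$
*If $0<E<\min\{R,E_{\rm rce}(R,Q)\}$, and $R\neq R_\star$ in the i.i.d. case, then*
$$\mathbb P[E_n(\mathcal C_n)\le E]=\exp\Big\{-nMe^{-nE}\big(\min\{J(R-E),L(R)\}-E+o(1)\big)\Big\}.\tag{6}$$

In these ranges, (5) and (6) give the exact leading terms for the bad-code events of [6, Th. 7] and [6, Th. 2]. If ties count as errors, the right-hand sides remain lower bounds, and they become upper bounds when the constants are halved. When $E_{\rm rce}(R,Q)<R$, Theorem 1 also covers the event $P_{\rm e}(\mathcal C_n)\ge(1+\varepsilon)\bar P_{\rm e}$ for every fixed $\varepsilon>0$.

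The two terms of the minimum correspond to two ways of spoiling a code.

- One can move $K$ codewords into a cloud, as in superposition coding, that is too small to carry $K$ messages. Each of them costs $nJ(R-E)$ nats.
- One can place $K$ codewords where the rest of the code already covers their outputs, at a cost of $nL(R)$ each. This means repeating existing codewords or, in the i.i.d. ensemble, using a type with $\Theta(P)\le R$.

In both cases, the freedom to choose $K$ of the $M$ codewords saves $nE$ nats per codeword.

As an example, take the BSC with crossover probability $p<1/2$ and uniform $Q$. Then $\Theta$ is identically equal to the capacity, so no rate is excluded, and $L(R)=\log2-R$ for both ensembles. Let $h_2$ be the binary entropy and $*$ the binary convolution. Mrs. Gerber's lemma [18] gives $J(r)=\log 2-h_2(\alpha)$, where $h_2(\alpha*p)=h_2(p)+r$. The cloud is therefore the cheaper mechanism exactly when
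$$E<R+h_2(p)-h_2\big(h_2^{-1}(R)*p\big).$$
For $p=0.11$ and $R=0.1$ bits, (6) applies to $0<E<0.1$ bits, and the mechanism changes at $E\approx0.07$ bits.

The constant in (5) vanishes as $R\to I(Q,W)$, so a different speed is to be expected there. Define
$$V=\sum_xQ(x)\operatorname{Var}_{W(\cdot|x)}\Big(\log\frac{W(Y|x)}{QW(Y)}\Big),\qquad V'=\operatorname{Var}_Q\big(D(W(\cdot|X)\|QW)\big).$$
Since $Q$ has full support, $V'=0$ exactly when $Q$ achieves capacity. The strong data-processing constant is
$$\eta=\sup_{P\ne Q}\frac{D(PW\|QW)}{D(P\|Q)} .$$
Let $\Phi$ be the standard normal distribution function. We consider, for a fixed $z\in\mathbb R$, the regime
$$V>0,\qquad\log M=nI(Q,W)+z\sqrt{nV}+o(\sqrt n).\tag{7}$$

**Theorem 2.** *Assume (7). For the constant-composition ensemble, and for the i.i.d. ensemble with $V'=0$, every $\delta\in(\Phi(z),1)$ satisfies*
$$\lim_{n\to\infty}\frac{-\log\mathbb P[P_{\rm e}(\mathcal C_n)\ge\delta]}{\sqrt n\,M}=\frac{\sqrt V}{\eta}\ \min_{s\ge\Phi^{-1}(\delta)}\ (s-z)\,\frac{\delta-\Phi(z)}{\Phi(s)-\Phi(z)} .\tag{8}$$

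*Proof:* Sec. V-B. ∎

Here $\Phi(z)$ is the usual normal approximation to $\bar P_{\rm e}$. The bad codes that attain (8) have a biased prefix whose length is of order $\sqrt n$. If $z\ge0$, every codeword has this prefix, and the minimum equals $\Phi^{-1}(\delta)-z$. If $z<0$, the rate function starts with a linear piece, on which only a fraction of the codewords has the prefix. For the BSC with uniform input, $\eta=(1-2p)^2$ [17].

**Theorem 3.** *Assume (7), and consider the i.i.d. ensemble with $V'>0$. Let $\xi=\Phi(z+\sqrt{V'/V}\,N)$, where $N$ is standard normal. For $\mathbb E[\xi]<\delta<1$,*
$$\lim_{n\to\infty}\frac{-\log\mathbb P[P_{\rm e}(\mathcal C_n)\ge\delta]}{M}=\sup_{\lambda\ge0}\big\{\lambda\delta-\log\mathbb E[e^{\lambda\xi}]\big\}.$$

*Proof:* Sec. V-C. ∎

Changing one codeword changes (1) by at most $1/M$. McDiarmid's inequality [19] thus bounds the probability of exceeding $\bar P_{\rm e}+\varepsilon$ by $e^{-2M\varepsilon^2}$ for every channel. Theorem 3 shows that this speed cannot be improved in general, even for DMCs.

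## IV. General Channels

We now allow arbitrary output distributions $W_{\mathbf x}$ and an arbitrary $\mu$ at each blocklength. Define
$$a(t,\gamma)=\max_{\|g\|\le\gamma}\mathbb P[\phi(\mathbf X,g)\ge t],\qquad b(t,m)=\mathbb P[\phi(\mathbf X,g_{[m]})\ge t].$$
These are the probabilities that one fresh codeword loses at least $t$ of its output probability, either to the worst function of mass $\gamma$ or to a random code of size $m$.

**Theorem 4.** *Assume that $\bar P_{\rm e}\to0$ and that $\delta_n$ is admissible with exponent $E$. With $\epsilon_n=1/\min\{n,K\}$, let*
$$\underline\rho=\liminf-\tfrac1n\log\big(a(n^{-26},K)+b(n^{-26},M)\big),$$
$$\overline\rho=\limsup-\tfrac1n\log\big(a(1-\epsilon_n,\epsilon_nK)+b(1-\epsilon_n,\lceil\epsilon_nM\rceil)\big).$$
*Then*
$$[\underline\rho-E]^+\le\liminf\frac{-\log p_n}{nK}\le\limsup\frac{-\log p_n}{nK}\le[\overline\rho-E]^+.\tag{9}$$

*Proof:* Sec. V-D. ∎

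The bounds agree whenever the single-codeword problem has a strong converse, in the sense that $\underline\rho=\overline\rho$. For the finer scale (7), we use a nonasymptotic result. Let
$$\Lambda(\lambda,\gamma)=\sup_{\|g\|\le\gamma}\log\mathbb E\big[e^{\lambda\phi(\mathbf X,g)}\big].$$

**Theorem 5.** *For every channel, every $\mu$ and $M$, and all $\lambda,\gamma\ge0$,*
$$\Lambda(\lambda,\gamma)-\frac{\lambda\gamma}M\le\frac1M\log\mathbb E\big[e^{\lambda MP_{\rm e}(\mathcal C_n)}\big]\le\Lambda(\lambda,M).$$

*Proof:* Sec. V-E. ∎

## V. Proofs of Theorems

We first fix notation. Let $S(\mathcal I)=|\mathcal I|-\|g_{\mathcal I}\|$, so that $S=S([M])=MP_{\rm e}(\mathcal C_n)$, and put
$$\bar S=\mathbb E[S],\qquad\phi_i=\phi(\mathbf X_i,g_{[M]\setminus\{i\}}),\qquad h(\mathbf x,\mathbf x')=\phi(\mathbf x,W_{\mathbf x'}).$$
The function $h$ is symmetric, and $\phi$ is nondecreasing in $g$. Writing $\vee$ for the maximum, we have $\phi(\mathbf x,g\vee g')\le\phi(\mathbf x,g)+\phi(\mathbf x,g')$. Also, $\phi(\mathbf x,cg)\ge c\,\phi(\mathbf x,g)$ for $c\in[0,1]$.

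**Lemma 1.** *For every channel, the following hold.*

(a) *If $i\notin\mathcal I$, then $S(\mathcal I\cup\{i\})-S(\mathcal I)=\phi(\mathbf X_i,g_{\mathcal I})\in[0,\phi_i]$.*

(b) *$\sum_i\phi_i\le2S$ and $\operatorname{Var}(S)\le2\bar S$.*

(c) *For disjoint $\mathcal I,\mathcal I'$ and any $g\ge0$,*
$$S(\mathcal I\cup\mathcal I')\ge S(\mathcal I')+\sum_{i\in\mathcal I}\phi(\mathbf X_i,g\vee g_{\mathcal I'})-\|g\|.$$

*Proof:* Appendix A. ∎

We use two elementary bounds. A sum $Z$ of independent $[0,1]$-valued variables satisfies $\mathbb E[e^Z]\le e^{2\mathbb E[Z]}$, and hence
$$\mathbb P[Z\ge s]\le e^{2\mathbb E[Z]-s}.\tag{10}$$
For $v\in[0,1]$ and $m\ge1$,
$$\min\{1,mv\}\le2\big(1-(1-v)^m\big).\tag{11}$$
Standard estimates for types [20] are used without comment, and $n$ is taken large where needed.

### A. Proof of Theorem 1

The next two lemmas hold under the assumptions of Sec. III, for any sequence $t_n\in[n^{-26},1-1/n]$.

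**Lemma 2.** *If $\gamma_n\ge1$ and $\frac1n\log\gamma_n\to r$, then $-\frac1n\log a(t_n,\gamma_n)\to J(r)$.*

*Proof:* Appendix B. ∎

**Lemma 3.** *Let $\frac1n\log m_n\to R\in(0,I(Q,W))$, with $R\ne R_\star$ in the i.i.d. case. Then $-\frac1n\log b(t_n,m_n)\to L(R)$.*

*Proof:* Appendix C. ∎

Since $R<I(Q,W)$, we have $\bar P_{\rm e}\to0$, so Theorem 4 applies. Both $K$ and $\epsilon_nK\ge1$ have exponential rate $R-E$, and $\epsilon_nM$ has rate $R$.

If $E>0$, the lemmas give $\underline\rho=\overline\rho=\min\{J(R-E),L(R)\}$. If $E=0$, we use $b(t,M)\le a(t,M)$, which holds because $\|g_{[M]}\|\le M$. Lemma 2 alone then gives $\underline\rho\ge J(R)\ge\overline\rho$. This proves (4).

It remains to check positivity. If $J(R)=0$, then $X\sim Q$ is independent of $U$ in (2), which contradicts $R<I(Q,W)$.

Now let $0<E<E_{\rm rce}(R,Q)$. By Lemma 1(b), $\frac12b(\frac12,M-1)\le\mathbb E[\phi_M]\le2\bar P_{\rm e}$. Hence $L(R)\ge E_{\rm rce}(R,Q)>E$. If $J(R-E)\le E$, a minimizer in (2) satisfies
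$$D(P_X\|Q)+I(P_X,W)\le D(P_X\|Q)+I(U;X)+I(X;Y|U)\le R .$$
This is impossible when $P_X=Q$. In the i.i.d. case, the choice $\tilde P(x,y)=P_X(x)W(y|x)$ gives $\Theta(P_X)\le R$. Then $L(R)\le D(P_X\|Q)\le E$, which is again a contradiction. ∎

### B. Proof of Theorem 2

Let $q_0=(QW)^n$. We need the following theorem of Ahlswede and Gács [17]; see also [21, Ths. 1(d) and 3].

**Lemma 4** ([17]). *For every $\eta'>\eta$, there is $p<\infty$ such that $\|\mathbb E[f(\mathbf Y)|\mathbf X]\|_p\le\|f(\mathbf Y)\|_{\eta'p}$ for all $n$ and all $f$, where $\mathbf X\sim Q^n$ and $\mathbf Y$ is the channel output.*

Applied to an indicator function, this gives
$$Q^n\{\mathbf x:W_{\mathbf x}(\mathcal D)\ge\zeta\}\le\zeta^{-p}q_0(\mathcal D)^{1/\eta'}.\tag{12}$$

Put $G(u)=\Phi(z+u)$ for $u\ge0$ and $\omega=\sqrt{nV}/\eta$. Let $\Psi$ be the minimum in (8). Let $\mathcal T$ be the set of words in the support of $\mu$ whose type is within $n^{-1/5}$ of $Q$. Then $\mu(\mathcal T^c)\le e^{-\Omega(n^{3/5})}$.

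For $\mathbf x\in\mathcal T$ and $\mathbf Y\sim W_{\mathbf x}$, the variable $\log(W_{\mathbf x}(\mathbf Y)/q_0(\mathbf Y))$ is a sum of bounded independent terms, with mean $nI(Q,W)+O(1)$ and variance $nV+o(n)$. Since $\phi(\mathbf x,g)=\mathbb E[\min\{1,g(\mathbf Y)/W_{\mathbf x}(\mathbf Y)\}]$, the central limit theorem gives, uniformly on $\mathcal T$,
$$\phi(\mathbf x,\gamma q_0)\to G(u)\quad\text{if}\quad\log(\gamma/M)=u\sqrt{nV}+o(\sqrt n).\tag{13}$$

*1) Upper bound on the probability.* Fix $u\ge0$ and $\zeta>0$, and let $\gamma=Me^{u\sqrt{nV}}$. For $\|g\|\le M$, the set $\mathcal D=\{g>\gamma q_0\}$ has $q_0(\mathcal D)\le M/\gamma$, and
$$\phi(\mathbf x,g)\le\phi(\mathbf x,\gamma q_0)+W_{\mathbf x}(\mathcal D).\tag{14}$$
From (12)–(14) and $\mu\le n^{O(1)}Q^n$, letting $\eta'\downarrow\eta$, we obtain uniformly in $g$
$$\mathbb P[\phi(\mathbf X,g)>G(u)+\zeta]\le e^{-u\omega+o(\omega)}.$$
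Take a finite grid $0=u_0<\dots<u_l$ with $G(u_{i+1})-G(u_i)\le\zeta$ and $G(u_l)\ge1-\zeta$. For fixed $\lambda>0$,
$$\mathbb E\big[e^{\lambda\omega\phi(\mathbf X,g)}\big]\le e^{\lambda\omega(G(0)+\zeta)}+\sum_ie^{\lambda\omega(G(u_i)+2\zeta)-u_i\omega+o(\omega)}.$$
As $\zeta$ is arbitrary,
$$\Lambda(\lambda\omega,M)\le\omega\Big(\sup_{u\ge0}\{\lambda G(u)-u\}+o(1)\Big).\tag{15}$$

The function $G$ is either concave, or convex and then concave. Its chord slope $(G(u)-G(0))/u$ therefore increases up to some $u^*\ge0$ and decreases afterwards. Its concave envelope $\hat G$ is linear on $[0,u^*]$ and equals $G$ beyond $u^*$. The minimum in (8) is attained at $s=\max\{z+u^*,\Phi^{-1}(\delta)\}$, which gives $\hat G(\Psi)=\delta$.

Choose $\lambda=1/\hat G'(\Psi)$. The tangent to $\hat G$ at $\Psi$ lies above $G$, so $\lambda G(u)-u\le\lambda\delta-\Psi$ for all $u\ge0$. Markov's inequality, Theorem 5 and (15) now give
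$$\mathbb P[S\ge M\delta]\le e^{-M\omega(\Psi-o(1))}.$$

*2) Lower bound on the probability.* Fix $u>0$ and $\theta\in(0,1]$ with $\theta G(u)+(1-\theta)G(0)>\delta$. The infimum of $\theta u$ over such pairs is $\Psi$. Fix $P$ with $PW\ne QW$, and let
$$k=\big\lceil u\sqrt{nV}/D(PW\|QW)\big\rceil .$$
Let $A$ consist of the words of $\mathcal T$ whose first $k$ letters have a given type $P_k\to P$, supported within the support of $P$. Then
$$\mu(A)\ge e^{-kD(P\|Q)-o(\sqrt n)}.$$
For the constant-composition ensemble, this holds because $\mu(A)\ge Q^n(A)$. Indeed, the remaining letters have a prescribed type within $O(n^{-1/2})$ of $Q$, and such a type has probability $n^{-O(1)}$.

Let $q=(PW)^k\times(QW)^{n-k}$. For $\mathbf x\in A$, the law of large numbers gives $\log(q(\mathbf Y)/q_0(\mathbf Y))=u\sqrt{nV}+o(\sqrt n)$ in probability. As in (13), $\phi(\mathbf x,Mq/n)\to G(u)$ uniformly on $A$.

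Suppose that the first $\lceil\theta M\rceil$ codewords lie in $A$ and the others lie in $\mathcal T$. Lemma 1(c), with $g=M(q+q_0)/n$ and $\mathcal I'=\emptyset$, gives
$$P_{\rm e}(\mathcal C_n)\ge\theta G(u)+(1-\theta)G(0)-o(1)>\delta .$$
This event has probability at least $\exp\{-\theta MkD(P\|Q)-o(\sqrt n\,M)\}$. Optimizing over $P$, $u$ and $\theta$ proves (8). ∎

### C. Proof of Theorem 3

Given $\mathbf X$, the information density has conditional variance $nV+o(n)$ in probability. Its conditional mean is $nI(Q,W)+\sqrt{nV'}N_n$, where $N_n$ is asymptotically standard normal. Thus $\phi(\mathbf X,\gamma q_0)$ converges in distribution to $\xi$, both for $\gamma=M/n$ and for $\gamma=Mn$.

For $\gamma=Mn$ and $\|g\|\le M$, the last term of (14) has mean $q_0(\mathcal D)\le1/n$. It follows that $\Lambda(\lambda,M/n)$ and $\Lambda(\lambda,M)$ both converge to $c(\lambda)=\log\mathbb E[e^{\lambda\xi}]$. By Theorem 5, $\frac1M\log\mathbb E[e^{\lambda S}]\to c(\lambda)$ for all $\lambda\ge0$.

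When such a limit is smooth and strictly convex, the one-sided large-deviation theorem of [22] gives
$$\tfrac1M\log\mathbb P[S\ge Mc'(\lambda)]\to c(\lambda)-\lambda c'(\lambda),\qquad\lambda>0.$$
Since $\xi$ has support $[0,1]$, these conditions hold, and $c'$ maps $(0,\infty)$ onto $(\mathbb E[\xi],1)$. ∎

### D. Proof of Theorem 4

Both $\underline\rho$ and $\overline\rho$ are finite, because $b(t,m)\ge\mathbb P[\mathbf X=\mathbf X_1]\ge|\mathcal X|^{-n}$. Steps 1–5 prove the first inequality in (9), and Step 6 proves the last. In Steps 1–5, let
$$t=n^{-26},\qquad\pi=a(t,K)+b(t,M).$$
Call two words *twins* if $h(\mathbf x,\mathbf x')>n^{-23}$. We show that, outside a negligible event, a bad code has nearly $K$ codewords that either have an earlier twin or lie in a small set with a short description.

*1) Step 1: Few codewords carry the excess.* Talagrand's inequality [12, Th. 4.1.1] states the following for a set $\mathcal A$ of codebooks. Except with probability $e^{-s^2/4}/\mathbb P[\mathcal A]$, for every weight vector $w\ge0$ there is a codebook $(\mathbf x_i')\in\mathcal A$ with $\sum_{i:\mathbf X_i\ne\mathbf x'_i}w_i\le s\|w\|_2$.

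We apply it with $s=2n\sqrt K$ and $\mathcal A=\{S\le\bar S+2\bar S^{1/2}\}$. By Lemma 1(b) and Chebyshev's inequality, $\mathbb P[\mathcal A]\ge1/2$. Take $w_i=\phi_i\mathbf 1\{i\in\mathcal I\}$. By Lemma 1(a), deleting from $\mathcal I$ the indices where the two codebooks differ lowers $S(\mathcal I)$ by at most their total weight. What remains is a subcode of a member of $\mathcal A$. Hence, on an event $\mathcal G_1$ of probability at least $1-2e^{-n^2K}$,
$$S(\mathcal I)\le\bar S+2\bar S^{1/2}+2n\Big(K\sum_{i\in\mathcal I}\phi_i^2\Big)^{1/2}\quad\text{for all }\mathcal I\subseteq[M].\tag{16}$$

Since $\bar S=O(K)$, the choice $\mathcal I=[M]$ gives $S\le O(K)+2n\sqrt{2KS}$. Thus $S=O(n^2K)$ and $\sum_i\phi_i\le n^3K$. Let $B=\{i:\phi_i>n^{-6}\}$. Using (16) with $\mathcal I=[M]\setminus B$, we find
$$|B|\le n^9K,\qquad S([M]\setminus B)\le\bar S+o(K).\tag{17}$$

*2) Step 2: Few codewords interfere with them.* Let
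$$A_0=\{\mathbf x:\mathbb E[\phi(\mathbf x,g_{[M]})]>n^{-12}\}.$$
Each $\mathbf x\in A_0$ has $\phi(\mathbf x,g_{[M]})\ge n^{-12}/2$ with probability at least $n^{-12}/2$. Hence $\mu(A_0)\le2n^{12}\pi$.

Put $v(\mathbf y,s)=\mathbb P[W_{\mathbf X}(\mathbf y)>s]$, and define
$$u(\mathbf x)=\sum_{\mathbf y}\int_0^{W_{\mathbf x}(\mathbf y)}\mathbf 1\{Mv(\mathbf y,s)>1\}\,ds,$$
$$f_{\mathbf x}(\mathbf x')=\sum_{\mathbf y}\int_0^{W_{\mathbf x}(\mathbf y)}\mathbf 1\{Mv(\mathbf y,s)\le1,\ W_{\mathbf x'}(\mathbf y)>s\}\,ds .$$
Since $\phi(\mathbf x,g)=\sum_{\mathbf y}\int_0^{W_{\mathbf x}(\mathbf y)}\mathbf 1\{g(\mathbf y)>s\}\,ds$, we have
$$\phi(\mathbf x,g_{\mathcal I})\le u(\mathbf x)+\sum_{j\in\mathcal I}f_{\mathbf x}(\mathbf X_j).\tag{18}$$
By (11), every $\mathbf x\notin A_0$ satisfies
$$u(\mathbf x)+M\,\mathbb E[f_{\mathbf x}(\mathbf X)]\le2\,\mathbb E[\phi(\mathbf x,g_{[M]})]\le2n^{-12}.\tag{19}$$

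Fix a list of at most $n^9K$ words outside $A_0$, with repetitions allowed, and let $f$ be the sum of $f_{\mathbf x}$ over the list. The variable $Z=\sum_j\min\{1,n^{12}f(\mathbf X_j)\}$ has mean at most $2n^9K$. There are $e^{O(n^{10}K)}$ lists. By (10) and a union bound, the event $\mathcal G_2$ that $Z\le n^{11}K$ for all lists has probability at least $1-e^{-n^2K}$.

On $\mathcal G_1\cap\mathcal G_2$, we use the list of codewords indexed by $B_1=\{i\in B:\mathbf X_i\notin A_0\}$. Let $B'=\{j\in[M]:f(\mathbf X_j)\ge n^{-12}\}$. The bound on $Z$, together with (18) and (19), gives
$$|B'|\le n^{11}K,\qquad\sum_{i\in B_1}\phi(\mathbf X_i,g_{[M]\setminus B'})\le\frac{2K}{n^3}+\frac Kn .\tag{20}$$

*3) Step 3: A short description.* Fix a codebook in $\mathcal G_1\cap\mathcal G_2$ with $S\ge\bar S+K$. Order the indices with $[M]\setminus B$ first. Let $B'_i$ be the set of members of $B'$ that precede $i$, and let $\psi_i=\phi(\mathbf X_i,g_{B_i'})$.

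By (17), adding the indices of $B$ one at a time raises $S(\cdot)$ by at least $(1-o(1))K$ in total. Lemma 1(a), subadditivity and (20) then give
$$|B\setminus B_1|+\sum_{i\in B_1}\psi_i\ge(1-o(1))K.$$
The terms with $\psi_i\le n^{-10}$ contribute at most $K/n$. Therefore $B_2=\{i\in B_1:\psi_i>n^{-10}\}$ satisfies
$$|B\setminus B_1|+|B_2|\ge(1-o(1))K.\tag{21}$$

Let $B_3$ be the set of $i\in B_2$ whose codeword has no earlier twin. For $i\in B_3$, assign each $\mathbf y$ to one $j\in B_i'$ that maximizes $W_{\mathbf X_j}(\mathbf y)$. Let $w_{ij}$ be the sum of $\min\{W_{\mathbf X_i}(\mathbf y),W_{\mathbf X_j}(\mathbf y)\}$ over the outputs assigned to $j$. Then, for every $F\subseteq B'$,
$$\sum_jw_{ij}=\psi_i,\qquad w_{ij}\le n^{-23},\qquad\phi(\mathbf X_i,g_F)\ge\sum_{j\in F}w_{ij}.$$

Form $F$ by keeping each member of $B'$ independently with probability $n^{-12}$, so that $\mathbb E|F|\le K/n$. The last sum has mean $n^{-12}\psi_i$ and variance at most $n^{-35}\psi_i$. By Chebyshev's inequality, it falls below half its mean with probability at most $4/n$. By Markov's inequality, there is an $F$ with $|F|\le3K/n$ such that $\phi(\mathbf X_i,g_F)\ge n^{-22}/2\ge t$ for all but a fraction $12/n$ of $B_3$.

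Let $\mathcal F$ be the deterministic family of all sets
$$A=A_0\cup\{\mathbf x:\phi(\mathbf x,g)\ge t\},$$
where $g$ is the maximum of at most $3K/n$ of the distributions $W_{\mathbf x'}$. Then $|\mathcal F|\le(|\mathcal X|^n+1)^{3K/n}=e^{O(K)}$, and each member has $\mu(A)\le(2n^{12}+1)\pi$.

Given $A$ and an ordering of $[M]$, call $i$ *marked* if $\mathbf X_i$ lies in $A$ or has an earlier twin. Fix $\varepsilon\in(0,1)$, and let $k=\lceil(1-\varepsilon)K\rceil$. Let $\mathcal E_A$ be the event that some ordering has at least $k$ marked indices. By (21),
$$\{S\ge\bar S+K\}\cap\mathcal G_1\cap\mathcal G_2\subseteq\bigcup_{A\in\mathcal F}\mathcal E_A.\tag{22}$$

*4) Step 4: The code has few possible twins.* Let $\mathcal N(\mathbf x)$ be the set of twins of $\mathbf x$. Put $A_1=\{\mathbf x:M\mu(\mathcal N(\mathbf x))>1\}$ and $\nu(\mathbf x)=\mu(\mathcal N(\mathbf x)\setminus A_1)$. By the symmetry of $h$ and (11),
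$$\mu(A_1)+M\,\mathbb E[\nu(\mathbf X)]=\mathbb E\big[\min\{1,M\mu(\mathcal N(\mathbf X))\}\big]\le2b(t,M)\le2\pi .$$
By (10), the event $\mathcal G_3$ that $\sum_j\min\{1,K\nu(\mathbf X_j)/\pi\}\le2n^2K$ has probability at least $1-e^{-n^2K}$.

On $\mathcal G_3$, the set $\mathcal I=\{j:\nu(\mathbf X_j)\ge\pi/K\}$ has at most $2n^2K$ members, and $\sum_{j\notin\mathcal I}\nu(\mathbf X_j)\le2n^2\pi$. The function $g=g_{\mathcal I}/(2n^2)$ has $\|g\|\le K$, and every twin $\mathbf x$ of a codeword in $\mathcal I$ satisfies $\phi(\mathbf x,g)\ge t$. These twins therefore have total measure at most $\pi$. Consequently, on $\mathcal G_3$,
$$\mu\Big(A\cup\bigcup_{j}\mathcal N(\mathbf X_j)\Big)\le n^{13}\pi\quad\text{for all }A\in\mathcal F.\tag{23}$$

*5) Step 5: Counting.* Let $k'=\lceil(1-1/n)k\rceil$, and let $\mathcal E'_A$ be the event that the natural ordering has at least $k'$ marked indices. Fix $k'$ indices and reveal the codewords in their natural order. If these indices are marked and $\mathcal G_3$ holds, each of their codewords falls in a set determined by the earlier codewords. By (23), that set has measure at most $n^{13}\pi$. Hence
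$$\mathbb P[\mathcal E_A'\cap\mathcal G_3]\le\binom M{k'}(n^{13}\pi)^{k'}.\tag{24}$$

To pass to arbitrary orderings, take a codebook in $\mathcal E_A$ and select $k$ marked indices in a suitable ordering. Give each selected index whose codeword is outside $A$ an earlier twin as its parent. The result is a rooted forest with at most $2k$ vertices, of which at most $k$ are not roots.

Choose a residue $c$ modulo $n$ that is the depth of at most $k/n$ non-root vertices. Label each vertex by $(\text{depth}-c)\bmod n$. Now order $[M]$ at random, using independent uniform times in $[0,n)$. With probability at least $n^{-2k}$, the integer part of the time of every vertex equals its label. In that case, every non-root vertex with a nonzero label comes after its parent, so at least $k'$ indices are marked.

The codewords are exchangeable and $\mathcal G_3$ is permutation invariant. It follows that
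$$\mathbb P[\mathcal E_A\cap\mathcal G_3]\le n^{2k}\,\mathbb P[\mathcal E_A'\cap\mathcal G_3].$$
Combining this with (22), (24) and $\binom M{k'}\le(eM/k')^{k'}$ yields
$$p_n\le4e^{-n^2K}+e^{O(K\log n)}(\pi/\delta_n)^{k'}.$$
Since $k'/K\to1-\varepsilon$, letting $\varepsilon\downarrow0$ proves the first inequality in (9).

*6) Step 6: Construction of bad codes.* Let $m=\lceil\epsilon_nM\rceil$, and now let $\pi$ be the larger of $a(1-\epsilon_n,\epsilon_nK)$ and $b(1-\epsilon_n,m)$. Let $g$ attain the former, and put
$$A=\{\mathbf x:\phi(\mathbf x,g\vee g_{[m]})\ge1-\epsilon_n\}.$$
Since $\mathbb E[\mu(A)]\ge\pi$, the event $\mu(A)\ge\pi/2$ has probability at least $\pi/2\ge e^{-O(n)}$.

Fix a small $\varepsilon>0$, and let $\theta=(1+\varepsilon)\delta_n<1$. Define a law $\tilde{\mathbb P}$ on codebooks as follows. Draw the first $m$ codewords conditionally on $\mu(A)\ge\pi/2$. Put each later index in a set $\mathcal I$ independently with probability $\theta$. Draw the codewords in $\mathcal I$ from $\mu(\cdot|A)$, and the remaining ones from $\mu$.

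Write $\alpha=\mu(A)$. The conditional law of a later codeword has density at most $1$ outside $A$ and at most $1+\theta/\alpha$ on $A$. Its divergence from $\mu$ is thus at most
$$(\alpha+\theta)\log(1+\theta/\alpha)\le\theta+\theta\log(1+2\theta/\pi).$$
As $K\to\infty$, the chain rule gives
$$D(\tilde{\mathbb P}\|\mathbb P)\le(1+\varepsilon)nK\big([\overline\rho-E]^++o(1)\big).\tag{25}$$

The codewords outside $\mathcal I\cup[m]$ can be generated by drawing an ordinary random code and deleting an independently chosen set of indices. By Lemma 1(b), that code has $S=\bar S+o(K)$ in probability. By Lemma 1(a)–(b), the deletion lowers $S$ by an expected amount of at most $2(\theta+m/M)\bar S$. This is $o(K)$, because $\bar P_{\rm e}\to0$, $m/M\to0$ and $\bar S=O(K)$.

Moreover, $|\mathcal I|/K\to1+\varepsilon$ in probability. Lemma 1(c), with $\mathcal I'=[M]\setminus\mathcal I$, now gives
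$$S\ge S(\mathcal I')+(1-\epsilon_n)|\mathcal I|-\epsilon_nK\ge\bar S+K$$
with $\tilde{\mathbb P}$-probability tending to one. By data processing, $(1-o(1))(-\log p_n)\le D(\tilde{\mathbb P}\|\mathbb P)+\log2$. Using (25) and letting $\varepsilon\downarrow0$ proves the last inequality in (9). ∎

### E. Proof of Theorem 5

By Lemma 1(a), $S=\sum_i\phi(\mathbf X_i,g_{[i-1]})$. The function $g_{[i-1]}$ depends only on the earlier codewords and has mass at most $M$. Successive conditioning gives $\mathbb E[e^{\lambda S}]\le e^{M\Lambda(\lambda,M)}$.

For any fixed $g$ with $\|g\|\le\gamma$, Lemma 1(c) gives $S\ge\sum_i\phi(\mathbf X_i,g)-\gamma$. These summands are independent, and optimizing over $g$ gives the lower bound. ∎

## Appendix: Proofs of Lemmas

### A. Proof of Lemma 1

Part (a) follows from $\|g\vee W_{\mathbf x}\|=\|g\|+1-\phi(\mathbf x,g)$. It expresses the submodularity observed in [14].

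For (b), fix $\mathbf y$ and let $s_1\ge\dots\ge s_M$ be the ordered likelihoods. This output contributes $\sum_{i\ge2}s_i$ to $S$, and $s_2+\sum_{i\ge2}s_i$ to $\sum_i\phi_i$. Hence $\sum_i\phi_i\le2S$. The Efron–Stein inequality [19] and (a) then give $\operatorname{Var}(S)\le\sum_i\mathbb E[\phi_i^2]\le2\bar S$.

Part (c), a form of the meta-converse, follows by summing over $\mathbf y$ the inequality
$$g_{\mathcal I\cup\mathcal I'}\le g+g_{\mathcal I'}+\sum_{i\in\mathcal I}\big[W_{\mathbf X_i}-(g\vee g_{\mathcal I'})\big]^+.\qquad∎$$

### B. Proof of Lemma 2

*Upper bound on $a$.* This is an image-size argument as in [16], with the concentration step of [23]. Let $\|g\|\le\gamma_n$, and suppose that $A=\{\mathbf x:\phi(\mathbf x,g)\ge t_n\}$ has positive measure. Choose a distribution $q$ with $g\le\gamma_nq$. Obtain $\tilde q$ from $q$ by replacing each letter, independently with probability $1/n$, by a uniform letter. Then $\tilde q\ge q/4$, and changing one letter changes $\log\tilde q$ by at most $\log(n|\mathcal Y|)$.

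Let $\mathbf x\in A$ and $\mathbf Y\sim W_{\mathbf x}$. With probability at least $t_n/2$, we have $g(\mathbf Y)/W_{\mathbf x}(\mathbf Y)\ge t_n/2$, and therefore
$$\log\frac{W_{\mathbf x}(\mathbf Y)}{\tilde q(\mathbf Y)}\le\log\frac{8\gamma_n}{t_n}.$$
On the support of the product measure $W_{\mathbf x}$, the left-hand side has bounded differences $O(\log n)$. McDiarmid's inequality bounds its mean:
$$D(W_{\mathbf x}\|\tilde q)\le\log(8\gamma_n/t_n)+O(\sqrt n\log^{3/2}n)=nr+o(n).$$

Now let $X^n\sim\mu(\cdot|A)$, with channel output $Y^n$. The last bound gives $I(X^n;Y^n)\le nr+o(n)$. Let $T$ be independent and uniform on $[n]$, and put $U=(T,X^{T-1})$. Since $H(Y_i|Y^{i-1})\ge H(Y_i|X^{i-1})$, we obtain $I(X_T;Y_T|U)\le r+o(1)$. Also,
$$nD(P_{X_T|U}\|Q|P_U)=D(\mu(\cdot|A)\|Q^n)\le-\log\mu(A)+O(\log n).$$
In the constant-composition ensemble, $X_T\sim Q_n$.

The laws of the random vectors $P_{X_T|U}(\cdot|U)$ lie in a weakly compact set. Every limit point is feasible in (2), because $I(\cdot,W)$ is continuous. As $D(\cdot\|Q)$ is also continuous, $\liminf-\frac1n\log a(t_n,\gamma_n)\ge J(r)$.

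*Lower bound on $a$.* Suppose first that $r=0$. As the rows of $W$ are distinct, $I(X;Y|U)=0$ forces $X$ to be a function of $U$. Thus $J(0)$ equals $H(Q)$ for constant composition and $-\log\max_xQ(x)$ for the i.i.d. ensemble. Taking $g=W_{\mathbf x}$ for a most probable word gives $a(t_n,\gamma_n)\ge\mu(\mathbf x)=e^{-nJ(0)+o(n)}$.

For $r>0$, take $0<r'<r$ and a minimizer $P_{UX}$ for $J(r')$. Approximate it by joint types, with $X$-marginal $Q_n$ in the constant-composition case. Fix a word $\mathbf u$ of the corresponding type, and let $A$ be the conditional type class given $\mathbf u$. Then $\mu(A)=e^{-nJ(r')+o(n)}$.

Let $q(\mathbf y)=\prod_iP_{Y|U}(y_i|u_i)$, computed from the joint type. For $\mathbf x\in A$, the variable $\log(W_{\mathbf x}(\mathbf Y)/q(\mathbf Y))$ is a sum of independent terms of size $O(\log n)$, with mean at most $nr'+o(n)$. By Hoeffding's inequality, it is at most $\log\gamma_n$ with probability at least $1-1/n$. Hence $\phi(\mathbf x,\gamma_nq)\ge t_n$ on $A$. Finally, let $r'\uparrow r$ and use the continuity of the convex function $J$ on $(0,\infty)$. ∎

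### C. Proof of Lemma 3

Write $m=m_n$ and $\beta(\mathbf x)=\mathbb P[\phi(\mathbf x,g_{[m]})\ge t_n]$. This depends only on the type of $\mathbf x$. Consider words $\mathbf x$ in the support of $\mu$ whose types converge to $P$. We prove three facts.

(i) *We have $\beta(\mathbf x)\ge\frac12\min\{1,m\mu(\mathbf x)\}$.* It suffices that some codeword equals $\mathbf x$, so this follows from (11).

(ii) *If $\Theta(P)>R$, then $\beta(\mathbf x)\le m\mu(\mathbf x)e^{o(n)}$.* By compactness, there is $\sigma>0$ such that $D(\tilde P\|Q\times\tilde P_Y)\ge R+\sigma$ whenever $\|\tilde P_Y-PW\|_1\le\sigma$ and $\mathbb E_{\tilde P}[\log W]\ge\ell(P)-2\sigma$.

Let $\mathcal D$ be the set of outputs with type within $\sigma$ of $PW$ and with $W_{\mathbf x}(\mathbf y)\ge e^{n(\ell(P)-\sigma)}$. Then $W_{\mathbf x}(\mathcal D^c)$ is exponentially small. Define
$$f(\mathbf x')=\sum_{\mathbf y\in\mathcal D}\min\{W_{\mathbf x}(\mathbf y),W_{\mathbf x'}(\mathbf y)\}\,\mathbf 1\{W_{\mathbf x'}(\mathbf y)\ge e^{-\sigma n}W_{\mathbf x}(\mathbf y)\},$$
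so that $f(\mathbf x')\le h(\mathbf x,\mathbf x')$. The choice of $\sigma$ and $\mu\le n^{O(1)}Q^n$ give $m\,\mathbb E[f(\mathbf X)]\le e^{-\sigma n+o(n)}$. Furthermore,
$$\phi(\mathbf x,g_{[m]})\le W_{\mathbf x}(\mathcal D^c)+e^{-\sigma n}+\sum_{j\le m}f(\mathbf X_j).$$

If $\phi(\mathbf x,g_{[m]})\ge n^{-26}$, then either $\sum_j\min\{1,n^{29}f(\mathbf X_j)\}\ge n^3/2$, or some $j$ has $h(\mathbf x,\mathbf X_j)>n^{-29}$. By (10), the first event has probability $e^{-\Omega(n^3)}$, which is negligible. Because the rows of $W$ are distinct, the Bhattacharyya bound shows that $h$ decays exponentially with Hamming distance. The second event therefore requires a codeword within distance $O(\log n)$ of $\mathbf x$, and has probability at most $m\mu(\mathbf x)e^{O(\log^2n)}$.

(iii) *For the i.i.d. ensemble, if $\Theta(P)<R$, then $\beta(\mathbf x)\to1$.* Let $\tilde P$ attain $\Theta(P)$, and let $x^*(y)$ maximize $W(y|\cdot)$. For letters with $PW(y)=0$, define $\tilde P_{X|Y}(\cdot|y)$ as the point mass at $x^*(y)$. There are two cases.

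- If $\sum_yPW(y)\log W(y|x^*(y))>\ell(P)$, we mix $\tilde P_{X|Y}$ slightly with the map $x^*$. This makes the likelihood constraint strict and keeps the divergence below $R$.
- Otherwise, $\tilde P_{X|Y}$ is already supported on likelihood-maximizing letters.

In both cases, approximate $\tilde P_{X|Y}$ by conditional types within its support. For some $\sigma>0$, this gives
$$\mathbb P[W_{\mathbf X}(\mathbf y)\ge W_{\mathbf x}(\mathbf y)]\ge e^{-n(R-\sigma)}$$
whenever the joint type of $(\mathbf x,\mathbf y)$ is within $\sigma$ of $P(x)W(y|x)$. For each such $\mathbf y$, the event $g_{[m]}(\mathbf y)<W_{\mathbf x}(\mathbf y)$ has doubly exponentially small probability. The remaining outputs have exponentially small $W_{\mathbf x}$-probability. Thus $\mathbb E[1-\phi(\mathbf x,g_{[m]})]$ is exponentially small, and Markov's inequality gives (iii).

We now average over $\mathbf x$. Every $\tilde P$ that is feasible for $\Theta(Q)$ satisfies
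$$D(\tilde P\|Q\times QW)\ge\mathbb E_{\tilde P}\Big[\log\frac{W(Y|X)}{QW(Y)}\Big]\ge I(Q,W)>R .$$
For the constant-composition ensemble, (i) and (ii) therefore give the exponent $H(Q)-R$.

For the i.i.d. ensemble, a type $P$ has probability $e^{-nD(P\|Q)+o(n)}$, and its words have $\mu(\mathbf x)=e^{-n(D(P\|Q)+H(P))}$. There are polynomially many types. Pass to a subsequence along which the type contributing most to $b(t_n,m)$ converges to some $P$. Using (ii) if $\Theta(P)>R$, and $\beta\le1$ otherwise, we get $\liminf-\frac1n\log b(t_n,m)\ge L(R)$.

For the reverse inequality, let $P$ attain (3). If $\Theta(P)>R$, then $D(P\|Q)+H(P)\ge\Theta(P)>R$, and (i) gives the required bound. If $\Theta(P)\le R$, then $R>R_\star$ by assumption. The function $\Theta$ is convex, since its objective is convex in $\tilde P$ and its constraints are jointly linear in $(P,\tilde P)$. Hence $P$ is a limit of distributions with $\Theta<R$, and (iii) applies to these. ∎
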